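# ESTIMATING THE TREND AND THE GLOBAL INTENSITY OF A CYCLIC POISSON PROCESS IN THE PRESENCE OF AN EXP-LOG TREND OF UNKNOWN FORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** One realization of a Poisson process is observed on $[0,T]$. Its intensity is the sum of a periodic function with mean $\theta$, of unknown shape and period, and a trend $g$ given by a finite formula in exp, ln, arithmetic operations and real constants. We construct a single estimator of $\theta+g$ which does not use the formula. For every such intensity, its squared Hellinger error, integrated over the whole window and not normalized, has bounded expectation as $T\to\infty$. The bound depends on the intensity. For any countable union of parametric families of such trends, the resulting estimator of $\theta$ meets the two-point lower bound, up to constants in the error and in the exponent of the error probability. In one continuously differentiable family whose members give mutually singular laws, a corrected estimator is asymptotically normal with the Cramér–Rao variance at almost every parameter. The main step is a local entropy bound that does not depend on $T$.

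*2020 Mathematics Subject Classification:* 62M09, 60G55, 62F12, 03C64.

*Keywords and Phrases:* cyclic Poisson process, global intensity, nonlinear trend, Hellinger risk, asymptotic normality, o-minimal structure.

## 1. INTRODUCTION

Consider a Poisson point process $X$ on $[0,\infty)$ with intensity function
$$\lambda(s)=\lambda_c(s)+g(s).\tag{1.1}$$
Both terms are unknown, nonnegative and locally integrable. The cyclic component $\lambda_c$ has an unknown period $\tau>0$ and is otherwise arbitrary. We call $g$ the trend, and we put
$$\theta=\frac1\tau\int_0^\tau\lambda_c(s)\,ds>0,\qquad m=\theta+g .$$
The number $\theta$ is the global intensity. One realization of $X$ is available in the window $W_n=[0,T_n]$, where $T_n\to\infty$.

We compare intensities by the distance
$$H_T(p,q)=\Big(\int_0^T(\sqrt p-\sqrt q)^2\,ds\Big)^{1/2},\qquad 0<T\le\infty,$$
and write $H_n$ for $H_{T_n}$. The Poisson laws on $[0,T]$ with intensities $p$ and $q$ have Hellinger affinity $\exp(-H_T(p,q)^2/2)$. So intensities at bounded distance cannot be told apart with vanishing error.

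For $g(s)=as$ and known $\tau$, Mangku [11] constructed an estimator of $\theta$ with variance asymptotic to $a/\ln T_n$, and Helmers and Mangku [6] estimated $\lambda_c$. These constructions are tailored to the linear trend. Our goal is to treat at once all trends that can be written with exp, ln and arithmetic operations, without knowing which formula is correct. We construct one estimator $\hat m_n$ such that, for every such trend,
$$\sup_n\,\mathbf E\int_0^{T_n}\big(\sqrt{\hat m_n}-\sqrt m\,\big)^2ds<\infty .\tag{1.2}$$
This is the order of the error of $X(W_n)/T_n$ for a homogeneous process. From (1.2) we obtain matching upper and lower bounds for $\theta$ in countable unions of parametric families. For a single $C^1$ family with mutually singular laws, we obtain the Cramér–Rao variance at almost every parameter.

The likelihood theory of Poisson processes [7] and of nonlinear regression [19] rests on growth and regularity conditions that must be checked model by model. Even power and slowly varying trends have needed separate studies [12, 13]. The closest general results are the model selection theorems of Birgé [4, 5], Baraud [1] and Sart [15]. They take a bound on the metric dimension of each model as input. Sart obtains logarithm-free risk bounds for the Duane, Goel–Okumoto and S-shaped intensities by direct computation, while his bound for general Hölder parametrizations contains the logarithm of the Hölder constants. The bounds of [2, 3] for Vapnik–Chervonenkis classes contain the logarithm of the sample size.

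In the model of [11] such a logarithm cannot be afforded. The total information on $\theta$ is only about $a^{-1}\ln T_n$, so (1.2) with $O(\ln T_n)$ on the right would not even imply consistency. Our main step, Theorem 2.1, removes the logarithm near every exp-log function. We know of no earlier result of this kind. It depends on the trend being non-oscillating and on time being one-dimensional (Remark 3.3).

Section 2 contains the estimators and the main results. Section 3 gives the corrected estimator and examples. The theorems are proved in Section 4.

## 2. THE ESTIMATORS AND MAIN RESULTS

Let $\mathcal R=(\mathbb R,<,+,\cdot,\exp)$. A set or function is *definable* if it is described by a first-order formula of $\mathcal R$ with real constants. It is *0-definable* if no constants are needed.

Every function built from $s$ and real constants by arithmetic operations, exp, ln, real powers and finitely many case distinctions is definable. Examples are polynomials, splines with finitely many knots, logistic and Gompertz curves, and $as^b\exp(c\sqrt{\ln(1+s)})$. The sine function on a half-line is not definable. The proofs also allow $\mathcal R$ to be enlarged by countably many constants and functions from the structure $\mathcal P$ of Section 4, such as arctan and the normal distribution function. **From now on, all trends are definable.**

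A *patch* is a family of intensities
$$p_x(s)=F(x,s)^2\,\mathbf 1(s\ge s_0),\qquad x\in K,$$
where $K\subset\mathbb R^d$ is a compact box and $F:K\times[s_0,\infty)\to[0,\infty)$ is continuous and 0-definable. There are countably many patches. A patch *has exponent* $C$ if, for all finite $T$ and all $R\ge2$, every subset whose mutual $H_T$-distances lie in $[1,R]$ has at most $R^C$ elements.

**Theorem 2.1.** *Every nonnegative definable function on $[0,\infty)$ coincides, on some half-line, with a member of a patch that has a finite exponent.*

We now define $\hat m_n$ by pairwise testing, following Birgé [4, 5]. The bounded weight below is borrowed from [2]. For intensities $p,q$ put
$$w_{pq}=\frac{\sqrt q-\sqrt p}{\sqrt q+\sqrt p},\qquad S_n(p,q)=\int_{W_n}w_{pq}\,\Big(dX-\frac{p+q}2\,ds\Big),$$
with $0/0=0$. List the patches of finite exponent as $\mathcal S_j$, where $j$ runs through a set of positive integers. Take this set so sparse that:

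* $\mathcal S_j$ has exponent $j$;
* if $p\in\mathcal S_i$, $q\in\mathcal S_j$ and $i\le j$, then $[0,\infty)$ splits into at most $j$ intervals on which $w_{pq}$ is monotone.

The second requirement can be met by (O1) of Section 4.

Let $\mathcal N_{j,n}$ be a maximal subset of $\mathcal S_j$ with mutual $H_n$-distances at least 1. It is finite. A *candidate* is a pair $(p,j)$ with $p\in\mathcal N_{j,n}$. Say that $(q,k)$ *beats* $(p,j)$ if $S_n(p,q)\ge k^2-j^2$, and put
$$D_n(p,j)=\sup\{H_n(p,q)+|k-j|:\ (q,k)\text{ beats }(p,j)\}.$$
Let $(\hat m_n,\hat\jmath_n)$ be the first candidate, in a fixed enumeration, for which $D_n\le\inf D_n+1$.

**Theorem 2.2.** *For every intensity (1.1) with a definable trend,*
$$\sup_n\ \mathbf E\exp\big(H_n(\hat m_n,m)^2/1000\big)<\infty .$$

To separate $\theta$ from $g$ one needs a class $\mathcal G$ of admissible trends. We assume that $\mathcal G$ is the union of classes $\mathcal G_1\subset\mathcal G_2\subset\cdots$ with the following property.

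**(C)** Every sequence in $\mathcal G_k$ has a subsequence that converges pointwise, on some half-line, to a member of $\mathcal G_k$.

Any countable union of definable families $\{g(\xi,\cdot):\xi\in\Xi\}$ has this form. Indeed, cell decomposition splits $\Xi$ into finitely many cells, over each of which $g$ is continuous for $s$ above a continuous function of $\xi$, and cells are $\sigma$-compact.

Put $\Theta_k=[1/k,k]\times\mathcal G_k$. As a function of $\hat m_n$, choose $\hat k_n$ and $(\hat\theta_n,\hat g_n)\in\Theta_{\hat k_n}$ so as to minimize
$$H_n(\theta'+g',\hat m_n)+k,\qquad k\ge1,\quad(\theta',g')\in\Theta_k,\tag{2.1}$$
up to an error of 1. For the true pair $(\theta,g)\in\Theta_{k_0}$ and $k\ge k_0$, define the modulus
$$\omega_n(k)=\sup\{|\theta'-\theta|:\ (\theta',g')\in\Theta_k,\ H_n(\theta'+g',\theta+g)\le k\}.$$

**Theorem 2.3.** *Suppose that (C) holds and $(\theta,g)\in\Theta_{k_0}$.*

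*(i) There is a constant $C$, depending on $\lambda$ and $k_0$, such that for all $n$ and $k\ge k_0$,*
$$\mathbf P\big(|\hat\theta_n-\theta|>\omega_n(k)\big)\le Ce^{-k^2/5000}.$$

*(ii) Even if the cyclic component is known to be constant, every estimator of the global intensity errs by at least $\omega_n(k)/4$, with probability at least $e^{-k^2}/4$, at some pair in the set defining $\omega_n(k)$.*

*(iii) The estimator $\hat\theta_n$ is consistent throughout the model whenever any estimator is. This happens exactly when $H_\infty(\theta+g,\theta'+g')=\infty$ for all $\theta\ne\theta'$ and $g,g'\in\mathcal G$.*

## 3. BIAS REDUCTION AND EXAMPLES

Because of the discretization, $\hat\theta_n$ may have a bias as large as its standard deviation. In a parametric family we remove it by the one-step method of Le Cam [8].

Let $\Xi\subset\mathbb R^{d-1}$ be open and definable. Let $g(\xi,s)$ be a definable family of trends that is $C^1$ on $\Xi\times[1,\infty)$. Write $\vartheta=(\theta,\xi)$ and $m_\vartheta=\theta+g(\xi,\cdot)$. Take the $\mathcal G_k$ from an exhaustion of $\Xi$ by compact sets, so that (2.1) gives an estimator $\hat\vartheta_n$. Put
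$$I_n(\vartheta)=\int_1^{T_n}\frac{\nabla m_\vartheta\,\nabla m_\vartheta^{\top}}{m_\vartheta}\,ds,\qquad v_n(\vartheta)=e_1^\top I_n(\vartheta)^{-1}e_1 ,$$
where $e_1=(1,0,\dots,0)^\top$. Thus $v_n$ is the Cramér–Rao bound for $\theta$ from the observations on $[1,T_n]$, when $\lambda_c$ is known to be constant. Define
$$\hat\theta_{n,b}=\hat\theta_n+e_1^\top I_n(\hat\vartheta_n)^{-1}\int_1^{T_n}\nabla\ln m_{\hat\vartheta_n}\,\big(dX-m_{\hat\vartheta_n}ds\big),\tag{3.1}$$
omitting the correction if the matrix is singular.

**Theorem 3.1.** *In this setting, suppose that $H_\infty(m_\vartheta,m_{\vartheta'})=\infty$ whenever $\vartheta\ne\vartheta'$. Then, for Lebesgue almost every $\vartheta$ and every cyclic component with mean $\theta$, the matrix $I_n(\vartheta)$ is eventually invertible, and*
$$\frac{\hat\theta_{n,b}-\theta}{\sqrt{v_n(\vartheta)}}\xrightarrow{d}N(0,1),\qquad \frac{v_n(\hat\vartheta_n)}{v_n(\vartheta)}\xrightarrow{P}1$$
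*as $n\to\infty$.*

The hypothesis on $H_\infty$ is already necessary for consistent estimation of $\vartheta$. No condition is imposed on the growth of $g$, of its derivatives, or of the eigenvalues of $I_n$.

**Example 3.2.** Let $a>0$ be unknown.

(i) For $g=as$, inversion of $I_n$ gives $v_n\sim a/\ln T_n$, the variance found in [11].

(ii) For $g=as\ln(e+s)$ it gives $v_n\sim a/\ln\ln T_n$.

(iii) Let $g=as^b$, with $b\in(0,1)$ also unknown. In $L^2[0,1]$, the squared distance from $x^{-b/2}$ to the span of $x^{b/2}$ and $x^{b/2}\ln x$ is $b^4/(1-b)$. Substituting $s=T_nx$ therefore gives $v_n\sim a(1-b)b^{-4}T_n^{b-1}$.

**Remark 3.3.** The estimator $\hat m_n$ is a theoretical construction rather than a practical algorithm, and the bound in Theorem 2.2 is not uniform in $\lambda$.

The theorem does not extend to oscillating formulas or to the plane. For $\xi\in[1,2]\cup[3,4]$ and $1\le s\le T$, consider the intensities
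$$1+cs^{-1/2}\cos\xi s\qquad\text{and}\qquad 1+cs^{-1/2}\mathbf 1(0\le y-\xi s\le1),\quad 0\le y\le5s .$$
We use the second moment method, as Lev, Peled and Peres [9] do for trigonometric signals in Gaussian noise. In either family, the likelihood ratios $L_\xi$ with respect to unit intensity satisfy
$$\mathbf EL_\xi L_{\xi'}=\exp\int(\lambda_\xi-1)(\lambda_{\xi'}-1)\le(C/|\xi-\xi'|)^{c^2},\qquad|\xi-\xi'|\le1 .$$
For small $c>0$, the averages of $L_\xi$ over $[1,2]$ and over $[3,4]$ thus have second moments close to 1. The two mixtures then stay within total variation distance $1/2$ for all $T$.

However, the Hellinger distance between the two subfamilies of intensities tends to infinity. An estimator with error bounded in probability at every $\xi$ would therefore separate the mixtures, which is impossible. The planar family is semialgebraic, so finite Vapnik–Chervonenkis dimension alone does not give (1.2).

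## 4. PROOFS

We use the following published facts.

**(O1)** The structure $\mathcal R$ is o-minimal [18]. Hence [17] definable functions admit $C^k$ cell decompositions for every $k$, and these are 0-definable if the functions are. A definable function of one variable is eventually $C^k$, monotone and of constant sign, and has a limit in $[-\infty,\infty]$. In a definable family of sets, the number of connected components is bounded. So is the number of monotonicity intervals in a definable family of functions of one variable.

**(O2)** Let $\mathcal P$ be the Pfaffian closure of the real field with restricted analytic functions. It is o-minimal, defines exp, and defines the primitives of its continuous one-variable functions [16]. Each of its one-variable functions is eventually bounded by an iterate of exp [10]. Taking inverses, each one that tends to $\infty$ eventually exceeds an iterated logarithm.

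Derivatives and pointwise limits of 0-definable functions are 0-definable. We write $\varphi\succ\chi$ if $\chi/\varphi\to0$ at infinity.

Call $x^0\in\mathbb R^d$ *generic* if it lies in no 0-definable set with empty interior. Almost every point is generic, and 0-definable local diffeomorphisms preserve genericity. Applying the definition to $A\setminus\operatorname{int}A$ gives:

**(G)** A 0-definable set $A$ that contains a generic point contains a neighbourhood of it.

In particular, if a 0-definable inequality in $(x,s)$ holds at $x^0$ for all large $s$, then it holds on $U\times[s_0,\infty)$ for some neighbourhood $U$ and some integer $s_0$. Also, a 0-definable function is $C^k$ on such a set, since $x^0$ lies in an open cell of every 0-definable cell decomposition.

### Four lemmas

**Lemma 4.1.** *Let $\varphi(x,s)$ be 0-definable and $x^0$ generic. Write $\partial_j=\partial/\partial x_j$.*

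*(i) If $\varphi(x^0,s)$ has a finite limit, then $\varphi_\infty(x)=\lim_{s\to\infty}\varphi(x,s)$ is finite and $C^2$ near $x^0$, and $\partial_j\varphi(x^0,s)\to\partial_j\varphi_\infty(x^0)$. If $\varphi_\infty(x^0)=0$, this last limit is 0.*

*(ii) If $\varphi(x^0,s)\to\infty$, then $|\partial_j\varphi(x^0,s)|\le\varphi(x^0,s)^{11/10}$ eventually.*

*Proof.* By (G) and (O1), $\varphi_\infty$ is finite and $C^2$ near $x^0$, and it vanishes near $x^0$ if it vanishes at $x^0$. Subtracting it, we may assume $\varphi_\infty=0$.

Suppose $\partial_j\varphi(x^0,s)$ does not tend to 0. Then eventually $\pm\partial_j\varphi(x^0,s)\ge c$, for one choice of sign and some rational $c>0$. By (G) this holds on a set $U\times[s_0,\infty)$. The mean value theorem now contradicts $\varphi_\infty=0$ on $U$. This proves (i). For (ii), apply (i) to $\varphi^{-1/10}$. ∎

The next lemma orders the parameters by their effect at infinity. It is a local differential counterpart of the lexicographic description of definable linear orders [14].

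**Lemma 4.2.** *Let $F(x,s)$ be 0-definable and $x^0\in\mathbb R^d$ generic. After a 0-definable $C^2$ change of coordinates near $x^0$, there are an iterate $\sigma$ of exp and an integer $0\le r\le d$ with the following property. Put*
$$f(x,u)=F(x,\sigma(u))\sqrt{\sigma'(u)},\qquad f_i=\partial_if .$$
*Then at $x^0$ the functions $f_1,\dots,f_r$ are eventually positive, and*
$$f_1\succ\dots\succ f_r\succ e^u,\qquad e^{-u}\succ f_i\quad(i>r).$$

*Proof.* Suppose that at $x^0$ we have arranged $\partial_1F\succ\dots\succ\partial_{k-1}F\succ\partial_jF$ for all $j\ge k$. This is vacuous for $k=1$. If all $\partial_jF(x^0,\cdot)$ with $j\ge k$ vanish eventually, stop. Otherwise permute these coordinates so that $\partial_kF$ is eventually nonzero and the ratios $a_j=\partial_jF/\partial_kF$, $j>k$, have finite limits at $x^0$.

By Lemma 4.1 and (G), there is a rational open box $U\ni x^0$ such that on $U\times[s_0,\infty)$ the function $F$ is $C^2$, $\partial_kF\ne0$, and all $a_j$ and $\partial_ka_j$ are bounded.

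Write $x=(y,x_k,z)$, and fix a rational $z^*$ close to $z^0$. Keep $y$ and $s$ fixed, move $z$ along the segment to $z^*$, and let $x_k$ follow the equation
$$dx_k=-\sum_{j>k}a_j\,dz_j .$$
This keeps $F$ constant. If $z^*$ is close enough to $z^0$ and $x$ is close enough to $x^0$, the path stays in $U$ for every $s\ge s_0$. Let $\varphi(x,s)$ be the final value of $x_k$. It is the unique solution of
$$F(y,\varphi,z^*,s)=F(x,s),\qquad(y,\varphi,z^*)\in U,$$
so it is bounded and 0-definable.

For $z^*$ close enough to $z^0$, the variational equation and the bound on $\partial_ka_j$ give $\partial_k\varphi\ge1/2$. Differentiating the last display gives $\partial_j\varphi=a_j\partial_k\varphi$ for $j>k$. By Lemma 4.1 we have, at $x^0$,
$$\partial_k\varphi_\infty\ge\tfrac12,\qquad\partial_j\varphi_\infty=(\lim_sa_j)\,\partial_k\varphi_\infty\quad(j>k).$$

Take $\varphi_\infty$ as the new $k$-th coordinate. The new partial derivatives of $F$ are
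$$\frac{\partial_kF}{\partial_k\varphi_\infty}\qquad\text{and}\qquad\partial_jF-\frac{\partial_j\varphi_\infty}{\partial_k\varphi_\infty}\,\partial_kF\quad(j\ne k).$$
At $x^0$, the latter is $o(\partial_kF)$ for $j>k$ and asymptotic to $\partial_jF$ for $j<k$. This completes the induction step. At the end, change signs so that the nonzero derivatives are eventually positive.

The functions $\partial_iF(x^0,\cdot)$ that are not square integrable at infinity now form an initial segment $i\le r$. Put
$$J_i(s)=\int_{s_0}^s(\partial_iF)^2\quad(i\le r),\qquad J_i(s)=\Big(\int_s^\infty(\partial_iF)^2\Big)^{-1}\quad(i>r),$$
omitting the derivatives that vanish eventually. Each $J_i$ is definable in $\mathcal P$ and tends to $\infty$. By (O2), a sufficiently high iterate $\sigma$ of exp satisfies $J_i(\sigma(u))\ge e^{3u}$ eventually, for all these $i$. Thus
$$\int^uf_i^2\succ e^{2u}\quad(i\le r),\qquad e^{-2u}\succ\int_u^\infty f_i^2\quad(i>r).$$
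L'Hôpital's rule finishes the proof, the required limits existing by (O1). ∎

The $L^2$ norm need not be a definable function of the parameters, so we use a substitute. Fix $u_0\ge1$, write $\|\cdot\|_t$ for the norm of $L^2[u_0,t]$, and put
$$[P]_t=\sup_I\ |I|^{1/2}\inf_I|P|,$$
where $I$ ranges over the subintervals of $[u_0,t]$. Then
$$[P]_t\le\|P\|_t,\qquad[P+Q]_t\le[P]_t+\sqrt t\,\sup_{[u_0,t]}|Q|.\tag{4.1}$$

**Lemma 4.3.** *Let $f_1\succ\dots\succ f_r\succ e^u$ be positive, continuous and definable on $[u_0,\infty)$, and let $0<\varepsilon<1$. Then, for all sufficiently large $t$,*
$$|b_i|\,f_i(t)^{1-\varepsilon}\le\Big[\sum_jb_jf_j\Big]_t\qquad\text{for all }b\in\mathbb R^r,\ i\le r .$$

*Proof.* Let $\varphi\to\infty$ and $\chi>0$ be definable, with $|\ln\chi|\le C\ln\varphi$ eventually, and let $\eta>0$. Then eventually
$$u^{-2}\varphi\le\varphi'\le\varphi^{1+\eta},\qquad|(\ln\chi)'|\le(C+1)(\ln\varphi)'.\tag{4.2}$$
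Indeed, if one of these failed, its reverse would hold eventually by (O1), and integration would give a contradiction.

Put $P=\sum b_jf_j$. We first treat $i=1$, using Pólya's device of dividing and differentiating. Define
$$\varphi_{i,r}=f_i,\qquad\pi_k=\varphi_{k,k},\qquad\varphi_{i,k-1}=(\varphi_{i,k}/\pi_k)'\quad(i<k).$$
Downward induction, with L'Hôpital's rule and (4.2), gives for large $u$
$$\varphi_{1,k}\succ\dots\succ\varphi_{k,k}>0,\qquad|\ln\varphi_{i,k}|=O(\ln f_1),\qquad\varphi_{1,k-1}\ge u^{-2}\varphi_{1,k}/\pi_k .$$
Hence $\pi_1\cdots\pi_r\ge u^{-2r}f_1$, and $(\ln\pi_k)'=O(f_1^{\eta/2})$ by (4.2). Put $\ell=f_1(t)^{-\eta}$. For large $t$ it follows that $\pi_k\ge\pi_k(t)/2$ on $[t-\ell,t]$.

Let $P_r=P$ and $P_{k-1}=(P_k/\pi_k)'$, so that $P_1=b_1\pi_1$. If $Q$ is $C^1$ and $|Q'|\ge A$ on an interval $I$, then $|Q|\ge A|I|/4$ on the first or the last quarter of $I$. Using this $r-1$ times, we find an interval of length $4^{1-r}\ell$ on which
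$$|P|\ge c\,|b_1|\,\ell^{r-1}\pi_1(t)\cdots\pi_r(t),$$
where $c>0$ depends only on $r$. Therefore $[P]_t\ge c'|b_1|t^{-2r}f_1(t)^{1-r\eta}$. Take $\eta=\varepsilon/(2r)$. Since $f_1(t)\ge e^t$ eventually, the claim for $i=1$ follows.

For $i>1$ we use induction on $r$. Now put $\eta=\varepsilon/6$, and define $t'<t$ by $f_1(t')=f_1(t)^{1-2\eta}$. Then $t'\to\infty$. By the case $i=1$, with $\eta$ in place of $\varepsilon$, we have on $[u_0,t']$
$$|b_1f_1|\le[P]_t\,f_1(t)^{-\eta}\le[P]_t/\sqrt t .$$
So $[P-b_1f_1]_{t'}\le2[P]_t$ by (4.1). The induction hypothesis gives $|b_i|f_i(t')^{1-\eta}\le2[P]_t$.

By (4.2), $(\ln\ln f_i)'\le2(\ln\ln f_1)'$ eventually. Integration over $[t',t]$ yields $\ln f_i(t')\ge(1-2\eta)^2\ln f_i(t)$. Since $(1-\eta)(1-2\eta)^2>1-\varepsilon$, the claim follows. ∎

Return to the situation of Lemma 4.2, and write $f_{ij}=\partial_i\partial_jf$. By Lemmas 4.1–4.3 and (G), there are integers $1\le u_0<t_0$ and a closed rational box $K$, with $x^0$ in its interior, such that $f$ is $C^2$ near $K\times[u_0,\infty)$ and the following hold for **every** $x\in K$.

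* **(a)** On $[u_0,\infty)$, the functions $f_1\ge\dots\ge f_r\ge e^u$ are increasing in $u$.
* **(b)** On $[u_0,\infty)$ and for all $j$, we have $|f_{ij}|\le f_i^{11/10}$ if $i\le r$, and $|f_i|+|f_{ij}|\le e^{-u}$ if $i>r$.
* **(c)** For $t\ge t_0$, $b\in\mathbb R^r$ and $i\le r$, we have $|b_i|f_i(x,t)^{9/10}\le[\sum_{j\le r}b_jf_j(x,\cdot)]_t$.

Since $f_{ij}=f_{ji}$, a mixed derivative is controlled by the smaller of $f_i$ and $f_j$. This makes the family almost flat, however different the growth rates of the $f_i$ may be.

**Lemma 4.4.** *Let $B\ge B_0$, where $B_0$ is large and depends only on $d$. Let $t\ge t_0$, $x,y\in K$, $\delta=y-x$, and $G_i=\max(B,f_i(x,t))$ for $i\le r$. Suppose that $|\delta_i|\le1/B$ for all $i$, and $|\delta_i|\le G_i^{-2/3}$ for $i\le r$. Then:*

*(i) $f_i(z,u)\le2G_i$ for $i\le r$, $u\in[u_0,t]$ and $z$ on the segment $[x,y]$;*

*(ii) $\|f(y,\cdot)-f(x,\cdot)-\sum_i\delta_if_i(x,\cdot)\|_t\le1/4$;*

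*(iii) if $|\delta_i|=G_i^{-2/3}$ for some $i\le r$, then $[f(y,\cdot)-f(x,\cdot)]_t\ge B^{1/5}$.*

*Proof.* Move $z$ from $x$ to $y$. As long as the bounds in (i) hold, (b) gives
$$|f_{ij}(z,u)|\le3\min(G_i,G_j)^{11/10}\qquad(i,j\le r,\ u\le t).\tag{4.3}$$
Then $|\delta_jf_{ij}|\le3G_i^{13/30}$ for $i\le r$ and all $j$. So $f_i(z,t)$ has changed by at most $3dG_i^{13/30}<G_i$. By continuity and (a), the bounds in (i) hold on the whole segment.

For $i,j\le r$ we have $\min(G_i,G_j)\ge(Be^t)^{1/2}$, and hence
$$|\delta_i\delta_jf_{ij}|\le3\min(G_i,G_j)^{-7/30}\le3(Be^u)^{-1/10}.$$
If $i>r$ or $j>r$, then $|\delta_i\delta_jf_{ij}|\le B^{-2}e^{-u}$. The Taylor remainder in (ii) is therefore at most $3d^2(Be^u)^{-1/10}$ in modulus. For large $B_0$, its supremum is at most 1 and its norm is at most $1/4$.

In (iii), the equality and $|\delta_i|\le1/B$ force $G_i=f_i(x,t)>B$. Each term $\delta_jf_j(x,u)$ with $j>r$ or $f_j(x,t)\le B$ is at most 1 in modulus. Apply (c) to the sum of the other terms, and use (4.1). Since $t\le\ln G_i$, we get
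$$[f(y,\cdot)-f(x,\cdot)]_t\ge G_i^{7/30}-(d+1)\sqrt t\ge G_i^{1/5}\ge B^{1/5}.\qquad∎$$

### Proof of Theorem 2.1

Write the square root of the given function as $F(x^0,\cdot)$, with $F$ 0-definable, $x^0\in\mathbb R^d$ and $d$ minimal. Then $x^0$ is generic. Otherwise it would lie in a 0-definable cell of lower dimension, and one coordinate could be eliminated as a 0-definable function of the others.

The case $d=0$ is trivial. For $d\ge1$, construct $f$, $K$ and $u_0$ as above. By (G) we may also require $f\ge0$ on $K\times[u_0,\infty)$. With $s_0=\sigma(u_0)$ we obtain a patch, and
$$H_{\sigma(t)}(p_x,p_y)=\|f(x,\cdot)-f(y,\cdot)\|_t .$$

Let $E\subset K$ have mutual distances in $[1,R]$ for this norm. For $t\le t_0$, the map $x\mapsto f(x,\cdot)$ is uniformly Lipschitz, so $|E|$ is bounded by a constant. Assume $t>t_0$, and fix $c\in E$.

For boxes $Q\subset K$ consider
$$V=\{y\in Q:\ [f(y,\cdot)-f(c,\cdot)]_t\le R\}.$$
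By (4.1), $V$ contains $E\cap Q$. As $Q,c,t,R$ vary, these sets form a definable family. So do the sets $\{u\in I:|f(y,u)-f(c,u)|\ge A\}$, for intervals $I$. Let $N\ge1$ bound the number of components in both families.

Let $x,y\in V$, and suppose $|f(y,\cdot)-f(x,\cdot)|\ge A$ on an interval $I\subset[u_0,t]$. Then $I$ splits into at most $2N+1$ intervals, on each of which one of $f(x,\cdot)$ and $f(y,\cdot)$ differs from $f(c,\cdot)$ by at least $A/2$. Using the longest of them, we obtain
$$[f(y,\cdot)-f(x,\cdot)]_t\le2\sqrt{2N+1}\,R\le4NR.\tag{4.4}$$

Take $B=\max(B_0,(5NR)^5)$, and cover $K$ by $O(B^d)$ boxes $Q$ with sides at most $1/B$. Let $V'$ be a component of one of the corresponding sets $V$. Fix $x\in V'$, and define $G_i$ as in Lemma 4.4. The continuous function
$$y\mapsto\max_{i\le r}G_i^{2/3}|y_i-x_i|$$
(taken to be 0 if $r=0$) vanishes at $x$. By (4.4) and Lemma 4.4(iii), it never equals 1 on $V'$. Hence it is less than 1 throughout $V'$.

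By Lemma 4.4(ii), the functions $f(y,\cdot)$, $y\in V'$, lie within $1/4$ of one affine space of dimension at most $d$. The projections of those with $y\in E$ have mutual distances in $[1/2,R+1/2]$. Comparing volumes gives $|E\cap V'|\le(4R+3)^d$.

Altogether $|E|=O(NB^dR^d)=O(R^{6d})$, with a constant that does not depend on $t$. Since $R\ge2$, the patch has a finite exponent. ∎

### Proof of Theorem 2.2

Put $h=\lambda_c-\theta$ and $M=\tau\theta$. The integral of $h$ over any bounded interval is at most $M$ in modulus. If $\varphi$ is bounded and has at most $N$ monotonicity intervals, the second mean value theorem gives
$$\Big|\int_{W_n}\varphi h\Big|\le2MN\sup|\varphi|.\tag{4.5}$$
No other property of the cyclic component will be used.

By Theorem 2.1, $m$ agrees on a half-line $[s_0,\infty)$ with a member of some $\mathcal S_j$. So there is $p\in\mathcal N_{j,n}$ for which $\varepsilon=H_n(m,p)$ is bounded uniformly in $n$.

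Let $(q,k)$ be any candidate, and put $w=w_{pq}$ and $\Delta=H_n(p,q)$. We have
$$|w|\le1,\qquad w(q-p)=(\sqrt q-\sqrt p)^2,\qquad|w|\sqrt p\le|\sqrt q-\sqrt p| .$$
Also $|m-p|\le2\sqrt p\,|\sqrt m-\sqrt p|+(\sqrt m-\sqrt p)^2$. Therefore
$$\int w\Big(m-\frac{p+q}2\Big)\le-\frac{\Delta^2}2+2\Delta\varepsilon+\varepsilon^2\le-\frac{\Delta^2}4+5\varepsilon^2,\qquad\int w^2m\le2\Delta^2+2\varepsilon^2 .$$

Use the Laplace functional of $X$, the bound $e^x-1\le x+x^2$ for $|x|\le1$, and (4.5) with $\varphi=e^{w/16}-1$. This gives
$$\ln\mathbf Ee^{S_n(p,q)/16}=\int(e^{w/16}-1)(m+h)-\frac1{16}\int w\,\frac{p+q}2\le M\max(j,k)-\frac{\Delta^2}{128}+\varepsilon^2 .$$
By Markov's inequality,
$$\mathbf P\big((q,k)\text{ beats }(p,j)\big)\le Ce^{-(k^2+\Delta^2)/128},$$
where $C$ does not depend on $n$, $q$ or $k$.

Since $S_n$ is antisymmetric, of any two candidates one beats the other. Consequently
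$$H_n(\hat m_n,p)+|\hat\jmath_n-j|\le\max\big(D_n(\hat m_n,\hat\jmath_n),D_n(p,j)\big)\le D_n(p,j)+1 .$$
Put $Y_n=H_n(\hat m_n,m)+|\hat\jmath_n-j|$. Then $Y_n^2\le3\sup(\Delta^2+k^2)+C$, the supremum being over the candidates that beat $(p,j)$.

For each integer $l\ge1$, at most $(2l)^k$ members of $\mathcal N_{k,n}$ have $\Delta\le l$. Hence
$$\mathbf Ee^{Y_n^2/1000}\le C\sum_{k,l\ge1}(2l)^ke^{-(k^2+(l-1)^2)/256}<\infty .\tag{4.6}$$
The right side does not depend on $n$. ∎

### Proof of Theorem 2.3

By (2.1) and the triangle inequality,
$$H_n(\hat\theta_n+\hat g_n,m)+\hat k_n\le2H_n(\hat m_n,m)+k_0+1.\tag{4.7}$$
So $|\hat\theta_n-\theta|>\omega_n(k)$ implies $k^2\le5H_n(\hat m_n,m)^2+5(k_0+1)^2$. Part (i) now follows from Theorem 2.2.

For (ii), choose $(\theta',g')$ in the set defining $\omega_n(k)$ with $|\theta'-\theta|\ge\omega_n(k)/2$. Let $\mathbf P$ and $\mathbf P'$ be the Poisson laws on $W_n$ with intensities $\theta+g$ and $\theta'+g'$. Their affinity is at least $e^{-k^2/2}$, so $\int\min(d\mathbf P,d\mathbf P')\ge e^{-k^2}/2$. No estimate is at distance less than $\omega_n(k)/4$ from both $\theta$ and $\theta'$. Hence one of the two error probabilities is at least $e^{-k^2}/4$.

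The same argument shows that the condition in (iii) is necessary. Conversely, suppose $\omega_n(k)$ does not tend to 0. By (C) and Fatou's lemma, there is $(\theta',g')\in\Theta_k$ with $\theta'\ne\theta$ such that $\sqrt{\theta'+g'}-\sqrt m$ is square integrable on a half-line. By local integrability, $H_\infty(\theta'+g',m)<\infty$. So the condition in (iii) forces $\omega_n(k)\to0$ for every $k\ge k_0$, and (i) gives consistency. ∎

### Proof of Theorem 3.1

*Step 1: coordinates.* For the purpose of defining genericity, add to $\mathcal R$ the constants that define the family. Let $\vartheta$ be generic, and write $m=m_\vartheta$ and $v_n=v_n(\vartheta)$. Apply Lemma 4.2 to $F(\vartheta',s)=\sqrt{m_{\vartheta'}(s)}$, and let $x^0$ denote $\vartheta$ in the new coordinates.

We have $f(x^0,u)\ge\sqrt{\theta\sigma'(u)}\to\infty$. By Lemma 4.1(ii) and (G), we can therefore choose $u_0$, $t_0$ and $K$ so that, besides (a)–(c),
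$$|f_i|\le f^{11/10}\quad\text{on }K\times[u_0,\infty).\tag{4.8}$$
Moreover $r=d$. Otherwise, by (b), varying $x_d$ would give distinct parameters at finite $H_\infty$-distance.

The global intensity is now a $C^2$ function $\theta(x)$ with nonzero gradient. Let $\nu$ be the largest index with $\partial_\nu\theta(x^0)\ne0$. By (G), after shrinking $K$, $\theta(x)$ depends only on $x_1,\dots,x_\nu$. Both $v_n$ and (3.1) keep their form in the new coordinates, with $e_1$ replaced by $\nabla\theta$.

*Step 2: localization.* By (4.6), (4.7) and the exponents of the patches, the following holds with probability as close to 1 as we wish, uniformly in $n$. The estimator $\hat\vartheta_n$ lies in a deterministic set of bounded cardinality, whose members lie in a fixed $\Theta_k$ and have intensities within $H_n$-distance $k$ of $m$.

It therefore suffices to replace $\hat\vartheta_n$ by an arbitrary deterministic sequence $\vartheta_n\in\Theta_k$ with $H_n(m_n,m)\le k$, where $m_n=m_{\vartheta_n}$. We must show that $v_n(\vartheta_n)\sim v_n$, and that (3.1) equals
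$$\theta+\sqrt{v_n}\,(Z_n+o_P(1)),$$
where $Z_n$ is asymptotically standard normal and does not depend on the sequence.

Compactness, Fatou's lemma and the hypothesis give $\vartheta_n\to\vartheta$. Let $x^n$ be its new coordinates. Put $\delta=x^n-x^0$, $t=\sigma^{-1}(T_n)$ and $G_i=f_i(x^0,t)$.

Fix $B\ge B_0$ with $B^{1/5}>k$, and put $t_1=\max(t_0,\ln B)$. For large $n$ we have $\max_i|\delta_i|\le1/B$, and $\max_if_i(x^0,t')^{2/3}|\delta_i|$ is less than 1 at $t'=t_1$. By Lemma 4.4(iii), it cannot reach 1 for $t'\in[t_1,t]$. Thus
$$|\delta_i|\le G_i^{-2/3},\qquad i=1,\dots,d.\tag{4.9}$$

*Step 3: linearization.* For $z\in[x^0,x^n]$ and $b\in\mathbb R^d$ put
$$L_zb=2\sum_ib_if_i(z,\cdot),\qquad L=L_{x^0},\qquad|b|_n=\|Lb\|_t .$$
By (c), $|b_i|\le G_i^{-9/10}|b|_n$. Together with (4.3) and (4.9), this gives, uniformly in $b$ and $z$,
$$\|L_zb-Lb\|_t\le6d^2\sqrt t\,G_d^{-7/15}|b|_n=o(|b|_n).\tag{4.10}$$
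The interval $[1,\sigma(u_0)]$ contributes $O(\sum b_i^2)=o(|b|_n^2)$ to the information. Hence
$$b^\top I_n(z)b=(1+o(1))\,|b|_n^2 .$$
In particular $I_n(z)$ is invertible. If $|\cdot|_n^*$ is the norm dual to $|\cdot|_n$, then
$$\sqrt{v_n}\sim|\nabla\theta(x^0)|_n^*\ge\frac{|\partial_\nu\theta(x^0)|}{2G_\nu\sqrt t}.$$
Since $\theta(x)$ depends only on the first $\nu$ coordinates,
$$|\nabla\theta(z)-\nabla\theta(x^0)|_n^*=O\big(G_\nu^{-2/3-9/10}\big)=o(\sqrt{v_n}).\tag{4.11}$$

It follows that $v_n(\vartheta_n)\sim v_n$. It also follows that the vectors $\beta(z)=I_n(z)^{-1}\nabla\theta(z)/\sqrt{v_n}$ satisfy $|\beta(x^0)|_n\to1$ and $|\beta(x^n)-\beta(x^0)|_n\to0$. Put $\psi=L\beta(x^0)$. By (4.10),
$$\|L_{x^n}\beta(x^n)-\psi\|_t\to0.\tag{4.12}$$

Integrating (4.10) along the segment gives
$$\|2f(x^n,\cdot)-2f(x^0,\cdot)-L\delta\|_t=o(|\delta|_n),\tag{4.13}$$
so $|\delta|_n=O(1)$. Integrating (4.11) then gives
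$$\theta(x^n)-\theta=\sqrt{v_n}\,\big(\langle\psi,L\delta\rangle+o(1)\big),\tag{4.14}$$
with the inner product of $L^2[u_0,t]$.

*Step 4: the correction term.* The correction in (3.1) equals
$$\sqrt{v_n}\int_1^{T_n}w_n\,(dX-m_n\,ds),\qquad w_n=\beta(x^n)^\top\nabla_x\ln m_n .$$
On $[1,\sigma(u_0)]$, $w_n$ tends to 0 uniformly because $\beta(x^n)\to0$. On the rest of the window, in the variable $u$, it equals $L_{x^n}\beta(x^n)/f(x^n,\cdot)$. By (4.8) and Lemma 4.4(i), $f_i/f\le(2G_i)^{1/11}$ there, while $\beta_i(x^n)=O(G_i^{-9/10})$. Hence $\sup|w_n|\to0$.

Let $w_n^0$ be the weight obtained from the constant sequence $\vartheta_n=\vartheta$. The functions $w_n$, $(w_n^0)^2$ and $(w_n-w_n^0)^2$ belong to fixed definable families and tend to 0 uniformly. By (4.5), their integrals against $h$ tend to 0.

Now write
$$\int w_n(dX-m_n\,ds)=\int w_n(dX-\lambda\,ds)+\int w_nh+\int w_n(m-m_n).$$
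The second term tends to 0. In the third, use
$$m-m_n=2\sqrt{m_n}\,(\sqrt m-\sqrt{m_n})+(\sqrt m-\sqrt{m_n})^2 .$$
By (4.12) and (4.13), the third term equals $-\langle\psi,L\delta\rangle+o(1)$. It thus cancels the main term of (4.14).

Finally, put $Z_n=\int w_n^0(dX-\lambda\,ds)$. Its variance is $\int(w_n^0)^2(m+h)=1+o(1)$. Its higher cumulants $\int(w_n^0)^l\lambda$, $l\ge3$, tend to 0 because $\sup|w_n^0|\to0$. So $Z_n$ is asymptotically standard normal.

The difference between the first term and $Z_n$ has mean zero and variance $\int(w_n-w_n^0)^2m+o(1)$. By the triangle inequality and (4.12),
$$\Big(\int(w_n-w_n^0)^2m\Big)^{1/2}\le k\sup|w_n|+\|L_{x^n}\beta(x^n)-\psi\|_t+o(1)\to0 .$$
This gives the expansion required in Step 2. ∎

## REFERENCES

[1] Y. Baraud (2011). Estimator selection with respect to Hellinger-type risks. *Probab. Theory Related Fields* 151, 353–401.

[2] Y. Baraud and L. Birgé (2018). Rho-estimators revisited: general theory and applications. *Ann. Statist.* 46, 3767–3804.

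[3] Y. Baraud, L. Birgé and M. Sart (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* 207, 425–517.

[4] L. Birgé (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42, 273–325.

[5] L. Birgé (2007). Model selection for Poisson processes. *IMS Lecture Notes Monogr. Ser.* 55, 32–64.

[6] R. Helmers and I W. Mangku (2009). Estimating the intensity of a cyclic Poisson process in the presence of linear trend. *Ann. Inst. Statist. Math.* 61, 599–628.

[7] Yu. A. Kutoyants (1998). *Statistical Inference for Spatial Poisson Processes*. Springer, New York.

[8] L. Le Cam (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer, New York.

[9] N. Lev, R. Peled and Y. Peres (2015). Separating signal from noise. *Proc. London Math. Soc.* 110, 883–931.

[10] J.-M. Lion, C. Miller and P. Speissegger (2003). Differential equations over polynomially bounded o-minimal structures. *Proc. Amer. Math. Soc.* 131, 175–183.

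[11] I W. Mangku (2005). A note on estimation of the global intensity of a cyclic Poisson process in the presence of linear trend. *Journal of Mathematics and Its Applications* 4(2).

[12] P. C. B. Phillips (2007). Regression with slowly varying regressors and nonlinear trends. *Econometric Theory* 23, 557–614.

[13] D. Pollard and P. Radchenko (2006). Nonlinear least-squares estimation. *J. Multivariate Anal.* 97, 548–562.

[14] J. Ramakrishnan (2013). Definable linear orders definably embed into lexicographic orders in o-minimal structures. *Proc. Amer. Math. Soc.* 141, 1809–1819.

[15] M. Sart (2015). Model selection for Poisson processes with covariates. *ESAIM Probab. Stat.* 19, 204–235.

[16] P. Speissegger (1999). The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508, 189–211.

[17] L. van den Dries (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

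[18] A. J. Wilkie (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1051–1094.

[19] C.-F. Wu (1981). Asymptotic theory of nonlinear least squares estimation. *Ann. Statist.* 9, 501–513.
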